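\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\real}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\rad}{\mathrm{r}}
\newcommand{\cent}{\mathrm{c}}
\newcommand{\Gc}{\mathcal{G}_c}
\newcommand{\greedy}{\texttt{greedy}}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\TV}{\operatorname{TV}}

\title{Core-set consensus over directed networks\\ in an optimal number of rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Core-set consensus lets the nodes of a time-varying directed network approximate
the minimum enclosing ball of their data within a factor $1+\eps$, by exchanging
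about $1/\eps$ input vectors at a time. It was known to converge in finite time.
We show that the optimal number of rounds, among bounds independent of the
number $N$ and the dimension $d$ of the vectors, is $\Theta(D/\eps)$, where $D$
is the dynamic diameter. The upper bound, $(2.2/\eps+2)D$, is attained by a
deterministic algorithm that needs no identifiers, no knowledge of the network
and no non-degeneracy assumption. The lower bound holds for every randomized
algorithm with messages of $N^{o(1)}\mathrm{poly}(d)$ bits, even with unlimited
memory and full knowledge of the network. It holds on a fixed digraph as soon as
$D\ge 3\ln^2(1/\eps)$. Hence the accelerated rate $1/\sqrt{\eps}$, which is
available for minimizing a sum of local costs, is impossible for this quadratic
program without a dependence on $N$ or $d$.
\end{abstract}

\section{Introduction}

Training a classifier on data scattered over a network often reduces to finding
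the smallest ball that contains $N$ vectors of $\real^d$ \cite{tsang}. When $N$
and $d$ are both large, one looks for guarantees that depend on neither.
Notarstefano \cite{source} obtained such a guarantee for the number of vectors
stored and transmitted. The main theorem of \cite{source} states that, under a
non-degeneracy assumption, nodes exchanging $\lceil 1/\eps\rceil$ vectors over a
jointly strongly connected digraph agree on an $\eps$-core-set after finitely
many rounds. It does not say how many rounds are needed, and this is the
question we answer.

Two lines of earlier work are relevant. The first concerns core-sets and the
exchange of constraints. Core-sets for balls were introduced in \cite{bhi}.
B\u{a}doiu and Clarkson showed that $\lceil 2/\eps\rceil$ farthest-point steps
produce one \cite{bc03}, and that the optimal size is $\lceil 1/\eps\rceil$
\cite{bc08}. Clarkson \cite{clarkson} analyzed these methods, including versions
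that drop points, as Frank--Wolfe algorithms. Constraints consensus \cite{nb}
solves the problem exactly with messages whose number of vectors grows with $d$.
The round bounds of \cite{akz,cgw} also grow with $d$. The closest quantitative
result is due to Bellet et al.\ \cite{bellet}. Their distributed Frank--Wolfe
method takes $O(1/\eps)$ synchronized iterations on a fixed undirected graph,
each with a network-wide broadcast. They also prove a lower bound of order
$d/\eps$ on the total communication of deterministic algorithms. This does not
bound the number of rounds, since one core-set message already has that size.

The second line concerns acceleration. Smoothing reduces the dependence on the
tolerance to $1/\sqrt{\eps}$ for enclosing balls \cite{svz}. It also reduces the
$1/\gamma^2$ iterations of the perceptron, for margin $\gamma$, to
$O(\sqrt{\log N}/\gamma)$ \cite{sp}. For an \emph{average} of non-smooth local
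costs, communication rounds enjoy the same quadratic saving
\cite{as,scaman,kovalev}. In particular, for strongly convex problems the
optimal number of rounds is proportional to $1/\sqrt{\eps}$, also on
time-varying networks, with a factor given by the condition number of the
network \cite{kovalev}. The matching lower bounds restrict the vectors that a
node may form. For enclosing balls, sharp lower bounds against arbitrary
encodings are known for one pass over a stream \cite{ghm}. We know of no earlier
result that excludes $O(D/\sqrt{\eps})$ rounds on networks of diameter $D$.

We make two contributions. First, we give a quantitative form of the theorem of
\cite{source}. For every integer $k>1/\eps$, the nodes agree on an
$\eps$-core-set of at most $k$ vectors within
\[
 D\Big(1+\Big\lceil k\ln\frac{k\eps+1}{k\eps-1}\Big\rceil\Big)
\]
rounds. If $D$ were known, the order $D/\eps$ would follow by flooding one
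farthest point at a time. Our algorithm obtains it without phases or a common
clock. A variant keeps the memory arbitrarily close to that of \cite{source}.
Second, and this is the main result, we prove that \emph{every} algorithm with
messages of moderate size needs $\Omega(D/\eps)$ rounds, even to find an
approximate center. The proof uses round elimination \cite{mnsw,sv} and the
device of hiding a player's input among decoys \cite{anrw}. The new ingredient
is a Gaussian construction that hides an instance $\Omega(1/\eps)$ times in
succession while losing only a constant factor to the decoys.

Section~\ref{sec:framework} sets up the problem and the network, and
Section~\ref{sec:class} relates them to classification.
Section~\ref{sec:algorithm} presents and analyzes the algorithm.
Section~\ref{sec:lower} proves the lower bound.

\section{Distributed quadratic programming framework}
\label{sec:framework}

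Node $i\in\{1,\dots,N\}$ holds a vector $s_i\in\real^d$, and
$S=\{s_1,\dots,s_N\}$. The nodes must approximately solve
\begin{equation}\label{eq:qp}
 \min_{z\in\real^d,\;r\ge0} r^2\quad\text{subject to}\quad
 \|z-s_i\|^2\le r^2\ \ \text{for all } i .
\end{equation}
For a finite set $P$, let $\cent(P)$ and $\rad(P)$ be the center and the radius
of its minimum enclosing ball, and put $r_*=\rad(S)$. Fix $\eps\in(0,1)$. A point
$z$ is an \emph{$\eps$-center} if $\|z-s_i\|\le(1+\eps)r_*$ for all $i$. As in
\cite{source}, a set $C\subseteq S$ is an \emph{$\eps$-core-set} if $\cent(C)$ is
an $\eps$-center.

In round $t=1,2,\dots$ the nodes send messages along the edges of a digraph
$\Gc(t)$ and then update their states. We keep the connectivity assumption of
\cite{source}.

\begin{assumption}[Joint strong connectivity]\label{ass:conn}
The digraph $\bigcup_{\tau\ge t}\Gc(\tau)$ is strongly connected for each $t$.
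\end{assumption}

An \emph{epoch} is a nonempty interval of rounds in which every node is joined
to every other node by a directed path whose edges occur in strictly increasing
rounds. Under Assumption~\ref{ass:conn}, time splits into infinitely many
consecutive finite epochs. The network has \emph{dynamic diameter} at most $D$
if any $D$ consecutive rounds form an epoch \cite{ko}. For a fixed digraph this
is the usual diameter.

\section{Connection with big-data classification}
\label{sec:class}

Several kernel methods, including the $2$-norm soft-margin support vector
machine, take the form \eqref{eq:qp} in a feature space \cite{tsang,source}. Our
algorithms transmit only input vectors. They use only inner products and a
common order for breaking ties, which can be defined on the training samples.
They therefore apply to these methods.

Conversely, suppose that all $s_i$ have the same norm, and read $s_i$ as an
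example multiplied by its label. The data have \emph{margin} $\gamma$ if some
$u\neq0$ satisfies $u^Ts_i\ge\gamma\|u\|\|s_i\|$ for all $i$. The hard instances
of Section~\ref{sec:lower} either have margin of order $\sqrt\eps$ or contain two
opposite vectors. Our lower bound thus also applies to linear classification.

\section{Ordered core-set consensus algorithm}
\label{sec:algorithm}

The algorithm of \cite{source} exchanges sets. We exchange \emph{ordered lists},
so that the beginning of a list can become final while the rest is still
changing.

\subsection{Core-sets: preliminaries}

The following facts underlie \cite{bhi,bc03,bc08}. We include their short
proofs.

\begin{lemma}\label{lem:ball}
Let $P$ be a finite set, $c=\cent(P)$ and $r=\rad(P)$.
\begin{itemize}
\item[(i)] The point $c$ lies in the convex hull of $P$, and
$\max_{p\in P}\|p-z\|^2\ge r^2+\|z-c\|^2$ for every $z$.
\item[(ii)] If $\|p-c\|\ge R\ge r$ and $R>0$, then
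$\rad(P\cup\{p\})\ge (R^2+r^2)/(2R)$.
\item[(iii)] If $|P|=k+1$, some $k$-element subset has squared radius at least
$(1-k^{-2})r^2$.
\end{itemize}
\end{lemma}

\begin{proof}
The optimality conditions give probability weights $\lambda_p$ with mean $c$,
supported on points at distance $r$ from $c$. Then
$\sum_p\lambda_p\|p-z\|^2=r^2+\|z-c\|^2$, which gives (i).

For (ii), let $\delta$ be the distance from $c$ to the new center. The new
radius is at least $\max\{R-\delta,\sqrt{r^2+\delta^2}\}$. The first term
decreases in $\delta$ and the second increases. Both equal $(R^2+r^2)/(2R)$ at
$\delta=(R^2-r^2)/(2R)$.

For (iii), delete a point $b$ with $\lambda_b\le1/(k+1)$ and renormalize the
weights. Their mean moves by at most $r\lambda_b/(1-\lambda_b)\le r/k$, so their
variance is at least $(1-k^{-2})r^2$. The variance of a distribution on a set is
at most the squared radius of that set.
\end{proof}

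Fix integers $k,m\ge2$. All ties between points or sets are broken
lexicographically. For $|C|\le k$, let $C\oplus p$ be $C\cup\{p\}$ if this set
has at most $k$ elements, and otherwise its $k$-element subset of largest
radius. This is the swap step of \cite{bc08}. The routine $\greedy(P)$ returns
the list $(p_1,\dots,p_m)$ defined as follows:
\begin{itemize}
\item $p_1$ is the lexicographically first point of $P$, and $C_1=\{p_1\}$;
\item $p_{j+1}$ is the point of $P$ farthest from $\cent(C_j)$, and
$C_{j+1}=C_j\oplus p_{j+1}$.
\end{itemize}
The \emph{candidate} of the list is the set $C_j$, $j<m$, that minimizes
$\|p_{j+1}-\cent(C_j)\|$, with the smallest $j$ in case of a tie. It can be
computed from the list alone.

\begin{lemma}[Prefix property]\label{lem:prefix}
If $P\subseteq S$ contains the first $j$ entries of $\greedy(S)$, then
$\greedy(P)$ begins with the same $j$ entries.
\end{lemma}

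\begin{proof}
Each entry of $\greedy(S)$ is the best point of $S$ in a total order determined
by the preceding entries. If it belongs to $P$, it is also the best point of
$P$. The claim follows by induction.
\end{proof}

\begin{lemma}\label{lem:length}
If $k>1/\eps$ and
\begin{equation}\label{eq:m}
 m=1+\Big\lceil k\ln\frac{k\eps+1}{k\eps-1}\Big\rceil ,
\end{equation}
then the candidate of $\greedy(S)$ is an $\eps$-core-set.
\end{lemma}

\begin{proof}
We may assume $r_*>0$. Put $R=(1+\eps)r_*$ and $a=1/k<\eps$. Suppose that
$\|p_{j+1}-\cent(C_j)\|>R$ for all $j<m$. Let $\nu_0=0$ and
$\nu_j=\rad(C_j\cup\{p_{j+1}\})/R$, so that $\nu_j\le1/(1+\eps)$. Parts (ii) and
(iii) of Lemma~\ref{lem:ball} give
\[
 \nu_j\ge\Phi(\nu_{j-1}),\qquad \Phi(\nu)=\frac{1+(1-a^2)\nu^2}{2}.
\]
The function $\psi(\nu)=\frac{1-(1+a)\nu}{1-(1-a)\nu}$ decreases on $[0,1]$. From
the identities
\[
 1-(1\pm a)\Phi(\nu)=\tfrac12(1\mp a)\big(1-(1\pm a)^2\nu^2\big)
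\]
we obtain, for $0\le\nu\le1/(1+a)$,
\[
 \psi(\Phi(\nu))=\frac{(1-a)(1+(1+a)\nu)}{(1+a)(1+(1-a)\nu)}\,\psi(\nu)
 \le(1-a)\psi(\nu).
\]
Since $\psi(0)=1$, it follows that
\[
 \frac{\eps-a}{\eps+a}=\psi\Big(\frac1{1+\eps}\Big)\le\psi(\nu_{m-1})
 <\exp(-a(m-1)).
\]
This contradicts \eqref{eq:m}.
\end{proof}

\subsection{Algorithm description}

Each node keeps a list of $m$ input vectors. In every round it pools its own
vector, its list and the lists it has received, and reruns $\greedy$ on the
pool.

\medskip
\noindent\fbox{\parbox{0.95\columnwidth}{
\textbf{Algorithm 1: Ordered core-set consensus}\\[2pt]
\textbf{State and message of node $i$:} a list $L_i$\\
\textbf{Initialization:} $L_i=(s_i,\dots,s_i)$\\
\textbf{Update:}
$L_i:=\greedy\big(\{s_i\}\cup L_i\cup\bigcup_j L_j\big)$, where $j$ ranges over
the current in-neighbors of $i$\\
\textbf{Output:} the candidate of $L_i$}}
\medskip

An update solves $O(mk)$ enclosing ball problems on at most $k$ points each.

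\subsection{Algorithm analysis}

\begin{theorem}\label{thm:upper}
Let Assumption~\ref{ass:conn} hold, let $k>1/\eps$, and let $m$ be given by
\eqref{eq:m}. From the end of the $m$th epoch on, all nodes running Algorithm~1
output the same $\eps$-core-set. It has at most $k$ vectors and does not depend
on the network. In particular, $mD$ rounds suffice when the dynamic diameter is
at most $D$. Moreover,
\begin{itemize}
\item[(i)] $m\le2.2/\eps+2$ for $k=\lceil2/\eps\rceil$;
\item[(ii)] $m=O(\eps^{-1}\ln(2/\eps))$ for $k=\lceil1/\eps\rceil+1$.
\end{itemize}
\end{theorem}

\begin{proof}
Call a list $j$-correct if its first $j$ entries are those of $\greedy(S)$. By
Lemma~\ref{lem:prefix}, a node that holds or receives a $j$-correct list holds
one at all later times.

Suppose that all lists are $j$-correct after $j<m$ epochs, which is vacuous for
$j=0$. Consider a node whose input is entry $j+1$ of $\greedy(S)$. Its current
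list was computed from a pool that contains that list and its input. By
Lemma~\ref{lem:prefix}, the list is therefore $(j+1)$-correct. This property
reaches all nodes during the next epoch. Thus all lists equal $\greedy(S)$ after
$m$ epochs, and Lemma~\ref{lem:length} applies.

For (i), the function $y\ln\frac{y+1}{y-1}$ decreases for $y>1$ and equals
$2\ln3<2.2$ at $y=2$. For (ii), use $k\eps-1\ge\eps$.
\end{proof}

Memory can be saved by using a short list as a warm start. Let $2\le m\le k$, and
order sets by radius, breaking ties as before. In the \emph{small-memory
variant}, node $i$ also stores, transmits and outputs a set $K_i$, initially
$\{s_i\}$. After updating $L_i$, it replaces $K_i$ by the largest among $K_i$,
the received sets $K_j$ and the set of entries of $L_i$. Then it performs the
swap $K_i:=K_i\oplus s_i$ if
\begin{equation}\label{eq:test}
 (1-\eps)\|s_i-\cent(K_i)\|^2>(1+\eps)\,\rad(K_i)^2 .
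\end{equation}

\begin{theorem}\label{thm:small}
Let Assumption~\ref{ass:conn} hold, $k\ge1/\eps$ and $2\le m\le k$. In the
small-memory variant, which stores $k+m$ vectors, all sets $K_i$ become equal to
one fixed $\eps$-core-set in finite time. If $k>1/\eps$, the number of epochs
needed is at most
\[
 m+2+\frac{8}{(m-1)(\eps^2-k^{-2})}.
\]
\end{theorem}

\begin{proof}
Assume $r_*>0$. We first examine the test, then the warm start, and finally
count the epochs.

Put $\tau=\sqrt{(1-k^{-2})/(1-\eps^2)}\ge1$. If \eqref{eq:test} holds for a set
$K$ of positive radius, Lemma~\ref{lem:ball}(ii) gives
$\rad(K\cup\{s_i\})>\rad(K)/\sqrt{1-\eps^2}$. By part (iii),
$\rad(K\oplus s_i)>\tau\,\rad(K)$. If \eqref{eq:test} fails, put
$R=\|s_i-\cent(K)\|$. Either $R\le\rad(K)\le r_*$, or part (ii) gives
$r_*\ge(R^2+\rad(K)^2)/(2R)\ge R/(1+\eps)$. So a set on which no node swaps is
an $\eps$-core-set.

Since $m\le k$, the routine $\greedy(S)$ drops no point.
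Lemma~\ref{lem:ball}(ii) with $R=r_*$ gives, by induction,
$\rad(C_j)\ge\frac{j-1}{j+1}r_*$. As in Theorem~\ref{thm:upper}, all lists equal
$\greedy(S)$ after $m$ epochs. From then on
$\rad(K_i)\ge\frac{m-1}{m+1}r_*$ for all $i$.

Group the later epochs in pairs, and let $\varrho$ be the largest radius at the
start of a pair. After the first epoch all radii are at least $\varrho$. If a
swap occurs in the second, the largest radius exceeds $\tau\varrho$. Otherwise
the largest set reaches every node during the second epoch, no node swaps on it,
and nothing changes afterwards. The first case occurs finitely often, because
$S$ has finitely many subsets. If $\tau>1$, it occurs at most
\[
 \frac{\ln\frac{m+1}{m-1}}{\ln\tau}\le\frac{4}{(m-1)(\eps^2-k^{-2})}
\]
times.
\end{proof}

\begin{remark}
The choice $k=\lceil1/\eps\rceil$, $m=2$ recovers the conclusion of
\cite{source} with two more stored vectors. It adds a time bound independent of
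$N$ and $d$ unless $1/\eps$ is an integer. For $\eta\in(0,1]$, the choice
$k=\lceil(1+\eta)/\eps\rceil$, $m=\lceil\eta/\eps\rceil+1$ stores at most
$(1+2\eta)/\eps+3$ vectors and takes $O(D/(\eta^2\eps))$ rounds.
\end{remark}

\section{Optimality of the number of rounds}
\label{sec:lower}

\subsection{Statement of the lower bound}

In a \emph{$B$-bit algorithm}, every edge carries a string of $B$ bits in each
round. Nothing else is restricted. The nodes have identifiers, shared
randomness, and unlimited memory and computing power, and they know the whole
sequence of graphs.

\begin{theorem}\label{thm:lower}
There is a function $A(\eps)=\exp(O(\eps^{-1}\ln\ln\eps^{-1}))$ with the following
property. Let $\eps\le1/1600$, and let $B,D,N,d$ be positive integers with
$d\ge3\eps^{-1}\ln(100N)$. Assume one of the following:
\begin{itemize}
\item[(a)] $D\ge14$ and $N\ge(BD)^{A(\eps)}$;
\item[(b)] $D\ge3\ln^2(1/\eps)$ and $N\ge(BD)^{A(\eps)}$;
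\item[(c)] $D\ge\eps^{-2}$ and $N\ge(BD/\eps)^{1/\eps^2}$.
\end{itemize}
Then there is an $N$-node network of dynamic diameter at most $D$, with a node
$w_1$, such that no $B$-bit algorithm makes $w_1$ output an $\eps$-center within
$D/(1000\,\eps)$ rounds, with probability at least $2/3$, for all inputs
$s_i\in\{-1,1\}^d$. The network is strongly connected in every round. In cases
(b) and (c) it is a fixed digraph.
\end{theorem}

\begin{corollary}\label{cor:tight}
Fix $\eps\le1/1600$ and $D\ge14$. Consider algorithms whose messages have
$N^{o(1)}\mathrm{poly}(d)$ bits on inputs in $\{-1,1\}^d$. The least number of
rounds in which they can agree on an $\eps$-core-set, for all $N$, all $d$ and
all networks of dynamic diameter at most $D$, lies between $D/(1000\,\eps)$ and
$(2.2/\eps+2)D$. If $D\ge3\ln^2(1/\eps)$, the same holds for fixed digraphs.
\end{corollary}

\begin{proof}
On these inputs Algorithm~1 sends $md$ bits per message, so
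Theorem~\ref{thm:upper}(i) gives the upper bound. For the lower bound apply
Theorem~\ref{thm:lower} with $d=\lceil3\eps^{-1}\ln(100N)\rceil$ and $N$ large.
\end{proof}

The rest of the section proves Theorem~\ref{thm:lower}. In the hard networks,
data flow up a forest and feedback returns along a long path. A node cannot tell
which of its children matter until it learns a direction that is known only
higher up. Each trip around the network reveals one such direction, and
$\Omega(1/\eps)$ of them must be revealed in turn.

\subsection{Reduction to protocols on forests}

Set
\[
 n=\Big\lfloor\frac1{200\eps}\Big\rfloor,\quad T=n-3,\quad
 \Delta=\lfloor D/2\rfloor,\quad \beta=T\Delta B .
\]
Then $T\ge1/(400\eps)$ and $\Delta\ge0.4D$, so $T\Delta\ge D/(1000\,\eps)$. Let
$e_0,\dots,e_T,f,f'$ be $n$ independent standard Gaussian vectors in $\real^d$,
and let $x$ be their sum. Let $\sigma$ be an independent uniform sign.

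Consider a set $V$ of \emph{players}, where player $v$ knows a random
\emph{label} $g_v\in\real^d$, and rooted forests $F_1,\dots,F_T$ on $V$. A
\emph{protocol} has $T$ passes. In pass $p$ the players speak from the leaves of
$F_p$ upward. Each sends $b_p$ bits to its parent or, if it is a root, writes
them on a board. A message may depend on the sender's label, on all messages the
sender has received, on what the board contained \emph{before} pass $p$, and on
shared coins. The lengths are fixed in advance, with $\sum_pb_p\le\beta$. At the
end, $\sigma$ is guessed from the board and the coins. By averaging, the coins
can always be fixed without lowering the probability of a correct guess.

The labels and forests form a \emph{hard family} if $f'$ is independent of
$(\sigma,(g_v)_v)$ and the following hold.
\begin{itemize}
\item[(H1)] Both $e_0$ and $\sigma e_0$ occur as labels.
\item[(H2)] Condition on $\sigma=1$ and on the discrete random choices of the
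construction, which are independent of $e_0,\dots,e_T,f,f'$. Then the $d$
coordinates of $(x,(g_v)_v)$ are i.i.d.\ centered Gaussian vectors. In each
coordinate, $g_v$ has variance $1$, and its covariance $\mu(g_v)$ with $x$ is at
least $1/2$.
\item[(H3)] No protocol guesses $\sigma$ with probability above $0.55$.
\end{itemize}

\begin{lemma}\label{lem:reduction}
Suppose that $D\ge14$ and that there is a hard family with $|V|+\Delta\le N$.
Suppose that its forests either coincide and have height $h\le D/2-1$, or have
height at most $3$ and share a root. Then the conclusion of
Theorem~\ref{thm:lower} holds, on a fixed digraph in the first case.
\end{lemma}

\begin{proof}
There are three steps: we build the network, show that an $\eps$-center reveals
$\sigma$, and turn a fast algorithm into a protocol.

\emph{Network.} Add to $V$ a directed path $w_1\to\dots\to w_\Delta$, and
$N-|V|-\Delta$ spare nodes, each with an edge to $w_1$. Give $w_\Delta$ an edge
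to every node outside the path. Divide time into blocks of $\Delta$ rounds. In
block $p$ add the edges of $F_{\min\{p,T\}}$, directed toward the roots, and an
edge from each root to $w_1$. Every resulting graph is strongly connected.

A node of the path reaches any node within $\Delta$ rounds, passing through a
common root if necessary. Any other node reaches $w_1$ within $h+1$ rounds in
the first case. In the second case it needs at most $7$ rounds: at most three
spent waiting for a new block, and four inside one block. Hence the dynamic
diameter is at most $D$.

\emph{Inputs.} Give player $v$ the vector $\sgn(g_v)$, taken coordinatewise, and
give every other node $\sgn(f')$. Since $r_*^2\le d$, Lemma~\ref{lem:ball}(i)
shows that every $\eps$-center $z$ satisfies
\begin{equation}\label{eq:close}
 \|z-\cent(S)\|^2\le(2\eps+\eps^2)r_*^2\le3\eps d .
\end{equation}
If $\sigma=-1$, then almost surely $S$ contains two opposite vectors. Thus
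$\cent(S)=0$ and $\|z\|^2\le3\eps d$.

Let $\sigma=1$, and condition as in (H2). In each coordinate, every label, and
also $f'$, has correlation at least $1/(2\sqrt n)$ with $x$. For two centered
jointly Gaussian variables with correlation $\rho$, the product of their signs
has mean $\frac2\pi\arcsin\rho$. So $s_i^T\sgn(x)$ is a sum of $d$ independent
signs, each with mean at least $1/(\pi\sqrt n)$. By Hoeffding's inequality,
\[
 \Pr\Big[s_i^T\sgn(x)<\frac{d}{4\sqrt n}\Big]
 \le\exp\Big(-\frac d{430n}\Big)\le\frac1{100N}.
\]
With probability at least $0.99$, none of these $N$ events occurs. As $\cent(S)$
lies in the convex hull of $S$, we then have
$\|\cent(S)\|^2\ge d/(16n)>12\eps d$, and \eqref{eq:close} gives
$\|z\|^2>3\eps d$. Comparing $\|z\|^2$ with $3\eps d$ therefore identifies
$\sigma$.

\emph{Simulation.} A message sent by a root in round $t$ cannot affect the
messages of $w_\Delta$ before round $t+\Delta$. Hence what $w_\Delta$ sends in
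block $p$ is determined by $f'$, the randomness of the algorithm, and the
messages of the roots in earlier blocks. Include $f'$ in the shared coins. Then
block $p$ is a pass with $b_p=\Delta B$, and the state of $w_1$ after $T$ blocks
is a function of the board and the coins. An algorithm that succeeds within
$T\Delta$ rounds would guess $\sigma$ with probability at least $2/3-0.01$,
contradicting (H3).
\end{proof}

\subsection{Hiding a forest among decoys}

Consider a forest with leaves at level $0$ and roots at level $h$, in which
nodes of the same level have the same number of ordered children. A random
labeling is \emph{homogeneous} if, for each $l\ge1$:
\begin{itemize}
\item the tuple formed by the label of a level-$l$ node and the labels of its
children has the same law $\Gamma_l$ for all such nodes;
\item $\Gamma_l$ is centered Gaussian and i.i.d.\ across the $d$ coordinates,
with unit variances, and every child has the same covariance $\rho_l$ with the
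parent.
\end{itemize}
Under $\Gamma_l$, given the parent's label $g$, the children have labels
$\rho_lg+\xi_1,\rho_lg+\xi_2,\dots$, where $(\xi_1,\xi_2,\dots)$ is centered
Gaussian with a law that does not depend on $g$. Call this conditional law
$Q_l(\cdot\mid g)$.

The \emph{$M$-padding} of a homogeneous forest $U$, called the \emph{skeleton},
is defined as follows. The padded forest has as many roots as $U$. Each of its
level-$l$ nodes, $l\ge1$, has $M$ groups of children, and each group is as large
as the set of children of a level-$l$ node of $U$. For every internal node $u$
of $U$ draw an independent uniform index $J_u\in\{1,\dots,M\}$. Embed $U$, with
its labels, by sending roots to roots and the children of $u$ to group $J_u$
under the image of $u$. All other nodes are \emph{decoys}. Label them from the
top down, drawing each group independently from $Q_l$ given the label of its
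parent. The shape of the padded forest is not random.

At every node the $M$ groups are independent samples of $Q_l$, given the node's
label. Hence the padded forest is homogeneous, with the same $\rho_l$. The noise
in the decoys is independent of $x$, so a decoy with label $g$, whose parent is
at level $l$ with label $g'$, satisfies
\begin{equation}\label{eq:mu}
 \mu(g)=\rho_l\,\mu(g').
\end{equation}
The \emph{territory} of $u\in U$ consists of $u$ and the decoys whose nearest
skeleton ancestor is $u$. Different territories are joined only by skeleton
edges.

The next lemma says that the first message of a skeleton node can be imitated
from its own label alone. We write $\TV$ for total variation distance.

\begin{lemma}\label{lem:hide}
Fix one deterministic pass on the $M$-padding of $U$, with messages of at most
$\beta$ bits. A message may depend on the sender's label and on the labels and
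messages of its children. Let $g=(g_u)$ be the skeleton labels, which may be
correlated with $\sigma$. Let $Z=(Z_u)$ be the messages of the skeleton nodes and
$O$ the decoy labels. Then the law of $(\sigma,g,J,Z,O)$ is within total
variation $|U|\sqrt{\beta/M}$ of a law generated as follows.
\begin{itemize}
\item[1.] Draw $(\sigma,g,J)$ from its true law.
\item[2.] Draw the $Z_u$ independently, each from a law
$\Lambda_y(\cdot\mid g_u)$ that depends only on $g_u$ and the image $y$ of $u$.
\item[3.] Draw the decoy labels of the territories independently, those of $u$
from a law that depends only on $J$ and on the labels and messages of $u$ and of
its children in $U$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $y$ be a node of the padded forest. In the \emph{null model} at $y$, the
label $g'$ of $y$ is standard Gaussian and all nodes below $y$ are generated as
decoys. Let $Z'$ be the message of $y$ in this model, and let
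$\Lambda_y(\cdot\mid g')$ be its conditional law. For internal $y$, let $X_i$
consist of the labels and messages of its $i$th group. Let
$\Lambda_y(\cdot\mid g',i,X)$ be the law of the message when $X_i$ is overwritten
by the value $X$.

Given $g'$, the $X_i$ are independent. So their mutual informations with $Z'$,
measured in bits, satisfy
\[
 \sum_{i=1}^M I(X_i;Z'\mid g')\le I(X_1,\dots,X_M;Z'\mid g')\le\beta .
\]
The inequalities of Pinsker and Jensen yield
\begin{equation}\label{eq:pinsker}
 \frac1M\sum_{i=1}^M\mathbb{E}\,
 \TV\big(\Lambda_y(\cdot\mid g',i,X_i),\Lambda_y(\cdot\mid g')\big)
 \le\sqrt{\frac\beta M}.
\end{equation}

In the true law, given $(\sigma,g,J)$, the skeleton messages are generated from
the leaves upward. Leaves already follow step 2. An internal node $u$ with image
$y$ draws $Z_u$ from $\Lambda_y(\cdot\mid g_u,J_u,X)$, where $X$ consists of the
labels and messages of its children in $U$. Replace these laws by
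$\Lambda_y(\cdot\mid g_u)$ one node at a time, children before parents.

When the turn of $u$ comes, its children already draw their messages
independently as in step 2. The labels of $u$ and its children have law
$\Gamma_l$ and are independent of $J$. Thus, given $J$, the pair $(g_u,X)$ is
distributed exactly as $(g',X_{J_u})$ in the null model at $y$. Also, $J_u$ is
uniform and independent of $y$. By \eqref{eq:pinsker}, the replacement changes
the law of $(\sigma,g,J,Z)$ by at most $\sqrt{\beta/M}$. The total change is at
most $|U|\sqrt{\beta/M}$.

It remains to add $O$. In the true law, given $(\sigma,g,J)$, the decoy labels
$O_u$ of the territories are independent, and the law of $O_u$ depends only on
$J$ and $g_u$. The message $Z_u$ is a function of $O_u$, $J$, $g_u$ and the
labels and messages of the children of $u$. Conditioning on $Z$ therefore imposes
one separate constraint on each $O_u$, and the conditional law of $O$ has the
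form of step 3. Use this same law in step 3, defining it arbitrarily where a
constraint has probability zero. This does not increase the total variation
distance.
\end{proof}

\subsection{Construction of the hard families}

By Lemma~\ref{lem:reduction}, it suffices to build a hard family for each case
of Theorem~\ref{thm:lower}. In each construction the discrete choices are the
embeddings $J$. Given these and $\sigma$, every label is a unit-variance linear
combination of independent Gaussian vectors. So in (H2) only the bound on $\mu$
needs checking. Property (H1) will be evident. For (H3) we remove the passes one
at a time, losing at most $1/(20T)$ in success probability at each step. A
protocol with no pass succeeds with probability $1/2$, so this gives the bound
$0.55$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}, case (a)]
\emph{Construction.} Let $V_0$ consist of two players with labels $e_0$ and
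$\sigma e_0$. For $j=1,\dots,T$, form a skeleton $U_j$ by replacing each
$v\in V_{j-1}$ with a path whose labels, from leaf to root, are
\[
 g_v,\qquad (g_v+e_j)/\sqrt2,\qquad e_j .
\]
It is homogeneous, with $\rho_1=\rho_2=1/\sqrt2$. Let $V_j$ be its $M_j$-padding,
where
\begin{equation}\label{eq:M}
 M_j=\beta\,(20T|U_j|)^2 .
\end{equation}
Thus $V_j$ has one tree for each $v\in V_{j-1}$. The players of the family are
$V=V_T$.

If $\mu\ge1/2$ on $V_{j-1}$, then $\mu$ is at least $1$, $1/\sqrt2$ and $1/2$ on
levels $2$, $1$ and $0$ of $U_j$. By \eqref{eq:mu} the same holds on $V_j$. This
proves (H2).

We assign to each $v\in V_j$ a \emph{cell}, which is a subset of $V_T$, and a
\emph{delegate} in that cell. For $j=T$ these are $\{v\}$ and $v$. For $j<T$, the
cell of $v$ is the union of the cells of the nodes in its tree in $V_{j+1}$, and
its delegate is the delegate of the root of that tree. The forest $F_{T+1-j}$ is
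a copy of the forest $V_j$ on the delegates, with every other player attached
directly to the delegate of its cell. These forests have height at most $3$. The
delegates of $V_0$ are roots in all of them.

\emph{Removing a pass.} Define a game $G_j$ with players $V_j$ recursively. The
game $G_0$ has no pass. In $G_j$, one pass is made along the forest $V_j$. Then
each tree is fused into a single player, who knows everything its nodes knew,
and the fused players continue with the communication pattern of $G_{j-1}$. A
protocol along $F_1,\dots,F_T$ is a special protocol for $G_T$, because the edges
from a cell to its delegate lie inside a fused player.

Take a deterministic protocol for $G_j$ and apply Lemma~\ref{lem:hide} to its
first pass. The players of $G_{j-1}$ can carry out steps 1--3 without
communicating. They draw $e_j$ and $J$ from the shared coins. Every root has
label $e_j$, so they also draw all root messages, that is, the board, from the
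shared coins. Player $v$ knows the three labels on its path, and draws the
remaining skeleton messages and the decoys of its tree. It now has all the
knowledge of the corresponding fused player, and the remaining $j-1$ passes can
be run. By \eqref{eq:M}, the loss is at most $1/(20T)$. This proves (H3).

\emph{Size.} With $h=2$ we have
\begin{equation}\label{eq:size}
 |V_j|\le M_j^h|U_j|\le(400\beta T^2)^h(3|V_{j-1}|)^{2h+1}.
\end{equation}
Hence $\ln|V_T|\le(2h+1)^T\,O(\ln(\beta T|V_0|))$. Since $\beta\le BD/\eps$, this
gives $|V|+\Delta\le(BD)^{A(\eps)}$ for a suitable $A$ of the stated order.
\end{proof}

On a fixed digraph, the same forest must serve in every pass. We then turn the
labels toward $e_j$ gradually, level by level.

\begin{proof}[Proof of Theorem~\ref{thm:lower}, case (b)]
\emph{Construction.} Put $h=\lceil\ln^2(1/\eps)\rceil\le D/2-1$ and
$\kappa=1/\sqrt h$. Define angles in $[0,\pi/2]$ by $\phi_0=0$ and
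\[
 \tan(\phi_l/2)=t_l=\exp(-(h-l)\kappa),\qquad 1\le l\le h .
\]
In particular $\phi_h=\pi/2$. Let $V_0$ consist of two paths of height $h$, one
with all labels $e_0$ and the other with all labels $\sigma e_0$. Obtain $U_j$
from $V_{j-1}$ by replacing each label $g$ at level $l$ with
\[
 \tilde g=g\cos\phi_l+e_j\sin\phi_l .
\]
This preserves homogeneity, keeps the labels of the leaves, and gives both roots
the label $e_j$. Let $V_j$ be the $M_j$-padding of $U_j$, with $M_j$ as in
\eqref{eq:M}. The family uses the forest $V_T$ in every pass. The bound
\eqref{eq:size} holds with the present $h$, and again gives
$|V|+\Delta\le(BD)^{A(\eps)}$.

\emph{Covariances.} Initially $\rho_l=1$, and each stage applies the
nondecreasing map
\[
 \rho_l\mapsto\sin\phi_l\sin\phi_{l-1}+\rho_l\cos\phi_l\cos\phi_{l-1}.
\]
For $l\ge2$, the half-angle formulas show that its fixed point is
\[
 \frac{2t_lt_{l-1}}{t_l^2+t_{l-1}^2}=\frac1{\cosh\kappa}.
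\]
So $\rho_l\ge1/\cosh\kappa$ at \emph{every} stage. For $l=1$ we have
$t_1^2\le\exp(-\sqrt h)\le\eps$, and therefore
\[
 \rho_1\ge(\cos\phi_1)^T\ge1-2Tt_1^2\ge0.99 .
\]
Put $\gamma_l=(\cosh\kappa)^{-(h-l)}$ for $l\ge1$, and $\gamma_0=0.99\gamma_1$.
The bound $\mu\ge\gamma_l$ at level $l$ holds on $V_0$. It survives the change of
labels, because $\gamma_l\cos\phi_l+\sin\phi_l\ge\gamma_l$. It survives padding
by \eqref{eq:mu}. As $\cosh\kappa\le\exp(\kappa^2/2)$, every $\gamma_l$ is at
least $0.99\exp(-1/2)>1/2$. This proves (H2).

\emph{Removing a pass.} We prove (H3) for the larger class of protocols in which
each player also knows the labels of its children. Take such a protocol on
$V_j$, deterministic and with $j$ passes, and apply Lemma~\ref{lem:hide} to its
first pass. The players of $V_{j-1}$ draw from the shared coins $e_j$, $J$, and
one independent uniform variable for each node $u$. That variable is used to
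sample $Z_u$ from $\Lambda_y(\cdot\mid\tilde g_u)$. Both $u$ and its parent know
$\tilde g_u$, so they obtain the same $Z_u$ without communicating. The root
messages depend only on the coins, since the roots have label $e_j$.

Player $u$ now has all that step 3 requires, and draws its territory. For each
node of the territory, it then knows the label, the labels of the children, and
the messages received in the first pass. It simulates these nodes in the
remaining $j-1$ passes. Messages between territories travel along edges of
$V_{j-1}$, so this is a protocol of the same class on $V_{j-1}$. The loss is at
most $1/(20T)$.
\end{proof}

So far we have added new decoys for every pass. On a deeper tree a single
padding serves all passes, which makes the network much smaller.

\begin{proof}[Proof of Theorem~\ref{thm:lower}, case (c)]
\emph{Construction.} Put
\begin{gather*}
 q=3(T+2),\qquad \theta=\pi/(2q),\qquad h=(T+2)q,\\
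 M=\beta\,(40T(h+1))^2 .
\end{gather*}
The \emph{arc} from $e$ to $e'$ is the path with labels
$e\cos(i\theta)+e'\sin(i\theta)$, $i=0,\dots,q$. For $0\le j\le T$, let $U_j$ be
the path that, from its root downward, follows arcs through
\[
 e_j,\ e_{j-1},\ \dots,\ e_0,\ f,\ \sigma e_0 .
\]
The two ends of each arc are independent standard Gaussian vectors. So $U_j$ is
homogeneous, with $\rho_l=\cos\theta$ at every level. Let $V_j$ be its
$M$-padding. The family uses the tree $V_T$, of height $h$, in every pass.

We have $h+1\le10^{-4}\eps^{-2}\le D/2$ and $M\le(BD/\eps)^7$. Thus
$|V|+\Delta\le M^{h+1}\le(BD/\eps)^{1/\eps^2}$. On the skeleton $\mu\ge1$. By
\eqref{eq:mu}, every label satisfies
\[
 \mu\ge(\cos\theta)^h\ge1-h\theta^2/2=1-\pi^2/24>1/2 .
\]
This proves (H2).

\emph{Removing a pass.} Take a deterministic protocol on $V_j$ with $j\ge1$
passes. Let $y$ be the image of the skeleton node $q$ levels below the root; its
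label is $e_{j-1}$. Let $W$ be the labeled subtree rooted at $y$, and $Y$ the
labels outside it. Let $X$ and $Z_0$ be the first messages of $y$ and of the
root. We use three facts.

First, $(\sigma,W)$ is distributed as $\sigma$ together with the labeled tree
$V_{j-1}$, and it is independent of $(y,e_j)$.

Second, in steps 1--3 of Lemma~\ref{lem:hide}, the conditional law of $Z_0$ given
$(\sigma,W,y,e_j)$ is $\Lambda_{\rm root}(\cdot\mid e_j)$. In that experiment the
law of $(\sigma,W,y,e_j,Z_0)$, and hence that of $(\sigma,W,y,e_j)$, is within
$(h+1)\sqrt{\beta/M}=1/(40T)$ of the true one. Suppose instead that we draw
$(\sigma,W,y,e_j)$ from its true law and then $Z_0$ from
$\Lambda_{\rm root}(\cdot\mid e_j)$. By the triangle inequality, the result is
within $1/(20T)$ of the true joint law.

Third, in the true law, $Y$ is independent of $(\sigma,W)$ given
$(y,e_j,e_{j-1})$. Moreover, $X$ is a function of $(y,W)$, and $Z_0$ is a
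function of $(y,Y,X)$. Hence $Y$ is independent of $(\sigma,W)$ given
\begin{equation}\label{eq:cond}
 (y,e_j,e_{j-1},X,Z_0).
\end{equation}

The players of $V_{j-1}$ draw $y$, $e_j$ and
$Z_0\sim\Lambda_{\rm root}(\cdot\mid e_j)$ from the shared coins, and take the
roles of the subtree at $y$. If $j=1$, the guess is computed from $Z_0$ with no
pass. Otherwise, treating $Z_0$ as the board after the first pass, they send the
messages of the first two passes together in one pass. Their root then knows
\eqref{eq:cond}. It draws $Y$ from its true conditional law, defined arbitrarily
on null events, and simulates all nodes outside the subtree. On the board it
writes the messages of the simulated root in passes $2,\dots,j$.

This protocol has $j-1$ passes, with lengths $b_1+b_2,b_3,\dots,b_j$, whose sum
is still at most $\beta$. By the three facts, the loss is at most $1/(20T)$. This
proves (H3) and completes the proof of Theorem~\ref{thm:lower}.
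\end{proof}

\begin{remark}[Linear classification]
In the proof of Lemma~\ref{lem:reduction}, the data have margin
$\gamma=1/(4\sqrt n)$ with probability at least $0.99$ if $\sigma=1$, and no
positive margin if $\sigma=-1$. On the same networks, distinguishing these two
cases therefore takes $\Omega(D/\gamma^2)$ rounds.
\end{remark}

\begin{remark}[Size of the instances]
The hard networks are large and have large in-degrees. In cases (a) and (b), the
threshold for $N$ is roughly doubly exponential in $1/\eps$. In case (c), both
$\ln N$ and $d$ can be taken polynomial in $1/\eps$ and $\ln(BD)$. The theorem
does not exclude faster algorithms whose bounds grow with $\ln N$ or with $d$.
\end{remark}

\section{Conclusions}

We have replaced the finite-time guarantee for core-set consensus by the bound
$O(D/\eps)$, and shown that no algorithm with messages of
$N^{o(1)}\mathrm{poly}(d)$ bits has a better order among bounds independent of
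$N$ and $d$. The optimal order is attained with core-sets and memory of
$(1+\eta)/\eps+O(1)$ vectors, for any fixed $\eta>0$. We have not attained it for
core-sets of exactly $\lceil1/\eps\rceil$ vectors. With one more vector our bound
loses a logarithmic factor, and for size exactly $1/\eps$ we prove only finite
convergence. Fixed undirected graphs, and the precise dependence on $N$ in
networks of moderate size, are also not settled here.

\end{document}
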